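# The Mean Generator Energy of Deep ReLU Classifiers from the Forward Variance Computation

Claude

*Autonomous unpublished manuscript*

## Abstract

Li proved that the expected zonotope generator energy of a random Gaussian ReLU classifier of depth $L$ is $\Gamma_L=8(1+1/\pi)\prod_{l=1}^L\sigma_l^2/2$, for all widths and bias variances. We prove this in three short steps that use no activation indicators, no conditioning and no case distinction. Along a ray, the coefficient of $t^2$ in $(u^+)^2+(u^-)^2=u^2$ is the same identity for one-sided derivatives. The elementary variance computation for activations therefore applies to gradients without change. The proof holds at every input and for symmetric non-Gaussian hidden weights, including discrete ones. The method also gives the variance of the energy in closed form at arbitrary widths, and Li's estimate of the boundary crossing density.

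## 1 Introduction

A basic question about a random network is how depth affects its decision boundary. Tropical geometry describes the boundary of a two-layer ReLU classifier through two zonotopes [1, 13]. Li [9] carried their generators to arbitrary depth and studied the sum $Z_L$ of their squared lengths. The main theorem of that paper (Theorem 3.1, restated under that name in its Appendix B) evaluates $\Gamma_L=\mathbb E[Z_L]$ at finite width.

The energy $Z_L$ is a weighted sum of squared input gradients, and gradients have needed more work than activations. The mean square of an activation follows in two lines from sign symmetry and the identity
$$(u^+)^2+(u^-)^2=u^2,\qquad u^\pm:=\max(\pm u,0),\tag{1}$$
as in He et al. [8]. A gradient is usually expanded by the chain rule, which introduces the gates $\mathbf 1\{y>0\}$ of the pre-activations $y$. One must then handle the dependence of the gates on the weights, and the ties $y=0$.

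This work avoids the gates by reading (1) as an identity between functions of the input. Along a short segment $\boldsymbol x+t\boldsymbol v$, $t\ge0$, both sides are quadratic polynomials in $t$. Their constant terms give the computation of He et al., and their coefficients of $t^2$ give Li's theorem. The biases disappear because a constant has derivative zero.

The same viewpoint shortens two companion results of [9]. One scalar recursion replaces the fourth-moment tensor calculation for $\mathrm{Var}(Z_L)$. Keeping all three coefficients in $t$ gives the formula for the crossing-density estimate.

## 2 Related work

The proof in [9, Section 4 and Appendix B] prepends layers at the input. It strengthens the claim to an identity for the column covariances of the generators, applies that identity conditionally to a sub-network, and evaluates a mixed moment of a gate and two weights.

A shorter proof can be assembled from Lemmas D.5 and D.6 of [9] and its equations (11), (41) and (154). It is the simplest earlier argument we know and the closest to ours, since it also runs forward and uses sign symmetry. It factors the Jacobian into gate and weight matrices, conditions on the lower layers, and halves a gated second-moment matrix by a lemma that requires a nondegenerate pre-activation. A separate case treats a layer with no active unit. Our proof keeps the symmetry and replaces these four steps by one comparison of coefficients. The second remark in Section 4 shows an ensemble for which the gated halving is false and our proof still applies.

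The mean squared Jacobian of a random ReLU network was known before [9]. He et al. [8] derived its growth by assuming that gates and backpropagated gradients are independent. Hanin [4] proved the finite-width formula by summing over paths, for biases without atoms. Hanin and Nica [6, Proposition 2] replaced the gates by independent Bernoulli variables through a coupling, for weights without atoms. Hanin, Jeong and Rolnick [5] used that coupling to write a squared directional derivative as a product of chi-squared variables. Özkan and Hirsch [10] propagate the covariance of value and slope with Gaussian half-space identities. We use none of these results.

Our ingredients are classical. The forward computation is due to He et al. [8]; see [7] for its finite-width form with biases and [11] for its mean-field form. The splitting of a gradient between $u^+$ and $u^-$ is a standard almost-everywhere fact about Sobolev functions [2, Lemma 7.6], and one-sided derivatives are a standard tool for piecewise-affine maps [3, 12]. Our contribution is to combine these at a fixed input. The factor $1+5/p$ in the variance is familiar from [5, 6], and the equal-width case of our variance formula is equation (96) of [9].

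## 3 Generator energy of deep ReLU ensembles

**The ensemble.** Fix $L\ge2$ and widths $p_0,\dots,p_{L-1}\ge1$, $p_L=2$. Write $m:=p_{L-1}$. Starting from $\boldsymbol h^{(0)}=\boldsymbol x$, define the following functions of the input:
$$y_j^{(l)}=\sum_{k=1}^{p_{l-1}}W^{(l)}_{jk}h_k^{(l-1)}+b_j^{(l)},\qquad h_j^{(l)}=\big(y_j^{(l)}\big)^+.$$
The outputs are $f_k=y_k^{(L)}$ for $k=1,2$. All parameters are independent, with
$$W^{(l)}_{jk}\sim\mathcal N(0,\sigma_l^2/p_{l-1}),\qquad b^{(l)}_j\sim\mathcal N(0,\sigma_{b,l}^2),\qquad \sigma_l>0,\quad\sigma_{b,l}\ge0.\tag{2}$$

**One-sided gradients.** Along any line, each $y_j^{(l)}$ and its positive and negative parts are continuous and piecewise affine with finitely many pieces. For such a function $u$ and a fixed input $\boldsymbol x$, let $\nabla u$ be the vector of *right-hand* partial derivatives at $\boldsymbol x$. It always exists, is linear in $u$, and is the usual gradient wherever $u$ is differentiable.

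**Generator energy.** Put $\mathbf A=\mathbf W^{(L-1)}$, $\mathbf B=\mathbf W^{(L)}$ and
$$\beta_{1,j}=B_{1j}^++B_{2j}^-,\qquad\beta_{2,j}=B_{2j}^++B_{1j}^-.$$
A cell $\mathcal C$ is an open set of inputs on which the pre-activations of layers $1,\dots,L-2$ keep their signs. On it, $\boldsymbol h^{(L-2)}$ is affine with linear part $\Phi_{\mathcal C}$. For $\boldsymbol x\in\mathcal C$, the definitions of [9] are
$$\tilde{\mathbf G}_k=\mathrm{Diag}(\beta_{k,1},\dots,\beta_{k,m})\,\mathbf A\Phi_{\mathcal C},\qquad Z_L=\|\tilde{\mathbf G}_1\|_F^2+\|\tilde{\mathbf G}_2\|_F^2,\qquad\Gamma_L=\mathbb E[Z_L].$$
Row $j$ of $\mathbf A\Phi_{\mathcal C}$ is the gradient of $y_j^{(L-1)}$, so
$$Z_L=\sum_{j=1}^{m}T_j\,\big\|\nabla y_j^{(L-1)}\big\|^2,\qquad T_j:=\beta_{1,j}^2+\beta_{2,j}^2.\tag{3}$$
We take (3) as the definition at every input. It agrees with that of [9] whenever the latter applies, which for $\boldsymbol x\ne\mathbf 0$ is almost surely (Appendix A).

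**Theorem 3.1** ([9, Theorem 3.1])**.** *For every input, all widths and all bias variances,*
$$\Gamma_L=8\Big(1+\frac1\pi\Big)\prod_{l=1}^L\frac{\sigma_l^2}{2}.\tag{4}$$
*In particular, $\Gamma_2=2\sigma_1^2\sigma_2^2(1+1/\pi)$, and adding a layer of weight variance $\sigma_{\rm New}^2$ gives $\Gamma_{L+1}=(\sigma_{\rm New}^2/2)\,\Gamma_L$.*

Since (4) does not involve $\boldsymbol x$, it also holds for any random input independent of the parameters.

To state the variance, set
$$\kappa:=\frac{5+8/\pi}{2(1+1/\pi)^2},\qquad M_\theta:=\Big(1+\frac{\theta}{p_0}\Big)\prod_{l=1}^{L-2}\Big(1+\frac{1+2\theta}{p_l}\Big)\quad\text{for }\theta\in\{2,-1\}.$$

**Theorem 3.2** (Variance)**.** *For $\boldsymbol x\neq\mathbf 0$, all widths and all bias variances,*
$$1+\frac{\mathrm{Var}(Z_L)}{\Gamma_L^2}=\frac{\kappa}{m}\,M_2+\Big(1-\frac1m\Big)\frac{M_2+2M_{-1}}{3}.\tag{5}$$

This contains all three parts of [9, Theorem 3.3], as Appendix B verifies.

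Finally, let $p_0\ge2$, let $g=f_1-f_2$, and let $\gamma$ be a unit-speed great circle of radius $R$. Let $\bar{\mathbf S}$ be the second-moment matrix, over all parameters, of the value and right derivative of $g\circ\gamma$ at one point. The crossing-density estimate of [9] is $\rho_L:=\sqrt{\det\bar{\mathbf S}}/(\pi\bar S_{11})$.

**Corollary 3.3** ([9, Theorem 3.4(b)])**.** *Let $q^{(1)}=\sigma_1^2R^2/p_0+\sigma_{b,1}^2$ and $q^{(l)}=\sigma_l^2q^{(l-1)}/2+\sigma_{b,l}^2$. Then*
$$\rho_L=\frac1{2\pi}\sqrt{\frac{\Gamma_L}{(1+1/\pi)\,p_0\,q^{(L)}}}.$$

We do not revisit parts (a) and (c) of that theorem, which concern the exact crossing rate.

## 4 Derivation

### Proof of Theorem 3.1

**A pointwise identity.** Let $u$ be a pre-activation and $\boldsymbol e_i$ a coordinate vector. For small $t\ge0$, the values of $u$, $u^+$ and $u^-$ at $\boldsymbol x+t\boldsymbol e_i$ are affine in $t$. Comparing the coefficients of $t^2$ in (1) and summing over $i$ gives
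$$\|\nabla u^+\|^2+\|\nabla u^-\|^2=\|\nabla u\|^2.\tag{6}$$

**One layer.** Negating the incoming weights and bias of a unit preserves their joint law with the lower layers and exchanges $u^+$ with $u^-$. The two terms on the left of (6) therefore have the same mean. The weights entering a unit are uncorrelated, centered and independent of the lower layers. Hence
$$\mathbb E\big\|\nabla y_j^{(l+1)}\big\|^2=\frac{\sigma_{l+1}^2}{p_l}\sum_{k=1}^{p_l}\mathbb E\big\|\nabla h_k^{(l)}\big\|^2=\frac{\sigma_{l+1}^2}{2p_l}\sum_{k=1}^{p_l}\mathbb E\big\|\nabla y_k^{(l)}\big\|^2.\tag{7}$$
The vector $\nabla y_j^{(1)}$ is a row of $\mathbf W^{(1)}$ and has mean squared norm $\sigma_1^2$. So every unit of layer $l$ satisfies
$$\mathbb E\big\|\nabla y_j^{(l)}\big\|^2=\mathcal E_l:=2\prod_{i=1}^l\frac{\sigma_i^2}{2}.$$

**The output layer.** With $a=B_{1j}$ and $c=B_{2j}$,
$$T_j=(a^++c^-)^2+(c^++a^-)^2=a^2+c^2+|ac|-ac.\tag{8}$$
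Since $\mathbb Ea^2=\sigma_L^2/m$ and $(\mathbb E|a|)^2=2\sigma_L^2/(\pi m)$, we get $\mathbb ET_j=2(1+1/\pi)\sigma_L^2/m$. The output weights are independent of the hidden layers, so (3) gives $\Gamma_L=2(1+1/\pi)\,\sigma_L^2\,\mathcal E_{L-1}$. This is (4). $\square$

**Remark (other ensembles).** The proof uses only three properties of the weight row and bias of a hidden unit. They are independent of the lower layers, their joint law is symmetric, and the row has covariance $(\sigma_l^2/p_{l-1})\mathbf I$. With the Gaussian output layer unchanged, (4) thus holds for random-sign, sparse symmetric and scaled Haar orthogonal hidden weights. The biases need no moments.

**Remark (ties).** The argument with gates does not reach this generality. Take $y=\langle\boldsymbol w,\boldsymbol x\rangle$ at $\boldsymbol x=(1,1)$, with $\boldsymbol w$ uniform on $\{\pm1\}^2$. Then $\mathbb E\|\nabla y\|^2=2$, but $\mathbb E[\mathbf 1\{y>0\}\|\boldsymbol w\|^2]=1/2$, so the gate does not halve the energy. Right-hand derivatives give $\mathbb E\|\nabla y^+\|^2=(2+1+1+0)/4=1$.

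### Proof of Theorem 3.2

**Two quadratic forms.** Given the lower layers, the gradients $\nabla y_j^{(l)}$ are independent $\mathcal N(\mathbf 0,\mathbf K_l)$ vectors, where
$$\mathbf K_1=\frac{\sigma_1^2}{p_0}\mathbf I,\qquad\mathbf K_{l+1}=\frac{\sigma_{l+1}^2}{p_l}\sum_k\nabla h_k^{(l)}\big(\nabla h_k^{(l)}\big)^{\top}.$$
For $\theta\in\{2,-1\}$, put
$$F_\theta(\mathbf K)=(\operatorname{tr}\mathbf K)^2+\theta\operatorname{tr}(\mathbf K^2),\qquad\varphi_\theta(\boldsymbol\xi,\boldsymbol\eta)=\|\boldsymbol\xi\|^2\|\boldsymbol\eta\|^2+\theta\langle\boldsymbol\xi,\boldsymbol\eta\rangle^2.$$
Let $\boldsymbol\xi,\boldsymbol\eta$ be independent $\mathcal N(\mathbf 0,\mathbf K)$ vectors. Diagonalizing $\mathbf K$ gives $\mathbb E\|\boldsymbol\xi\|^4=F_2(\mathbf K)$ and
$$\mathbb E\varphi_\theta(\boldsymbol\xi,\boldsymbol\eta)=F_\theta(\mathbf K),\qquad\mathbb E\varphi_\theta(\boldsymbol\xi,\boldsymbol\xi)=(1+\theta)F_\theta(\mathbf K).\tag{9}$$
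For $\theta=-1$, both sides of the second identity are zero.

**One layer.** By Lemma A.1, each pre-activation $u$ almost surely keeps its sign near $\boldsymbol x$. So one of $\nabla u^+,\nabla u^-$ is zero and the other is $\pm\nabla u$. The function $\varphi_\theta$ is even in each argument and vanishes when either argument is zero.

Consider units $k,k'$ of layer $l$ and negate each of them separately, as before. This shows that $\mathbb E\varphi_\theta(\nabla h_k,\nabla h_{k'})$ equals $\mathbb E\varphi_\theta(\nabla y_k,\nabla y_{k'})$ times $1/2$ if $k=k'$, and times $1/4$ otherwise. With $n=p_l$, equation (9) yields
$$\begin{aligned}\mathbb EF_\theta(\mathbf K_{l+1})&=\frac{\sigma_{l+1}^4}{n^2}\sum_{k,k'}\mathbb E\varphi_\theta\big(\nabla h_k^{(l)},\nabla h_{k'}^{(l)}\big)\\&=\frac{\sigma_{l+1}^4}{n^2}\Big(\frac{n(1+\theta)}2+\frac{n(n-1)}4\Big)\mathbb EF_\theta(\mathbf K_l)\\&=\Big(\frac{\sigma_{l+1}^2}{2}\Big)^2\Big(1+\frac{1+2\theta}{n}\Big)\mathbb EF_\theta(\mathbf K_l).\end{aligned}$$
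Since $F_\theta(\mathbf K_1)=\sigma_1^4(1+\theta/p_0)$, it follows that $\mathbb EF_\theta(\mathbf K_{L-1})=\mathcal E_{L-1}^2M_\theta$.

**The output layer.** Square (8) and drop the terms that are odd in $a$. A standard Gaussian has first and third absolute moments $\sqrt{2/\pi}$ and $2\sqrt{2/\pi}$, so
$$\mathbb ET_j^2=\mathbb E\big[(a^2+c^2)^2+2(a^2+c^2)|ac|+2a^2c^2\big]=\Big(8+\frac{16}\pi+2\Big)\frac{\sigma_L^4}{m^2}=\kappa\,(\mathbb ET_j)^2.$$
The $T_j$ are independent of each other and of the hidden layers. Squaring (3) gives
$$\mathbb E[Z_L^2]=(\mathbb ET_1)^2\Big(m\kappa\,\mathbb EF_2(\mathbf K_{L-1})+m(m-1)\,\mathbb E\big[(\operatorname{tr}\mathbf K_{L-1})^2\big]\Big).$$
Substitute $(\operatorname{tr}\mathbf K)^2=\big(F_2(\mathbf K)+2F_{-1}(\mathbf K)\big)/3$ and divide by $\Gamma_L^2=(m\,\mathcal E_{L-1}\,\mathbb ET_1)^2$ to obtain (5). $\square$

### Proof of Corollary 3.3

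Take $\boldsymbol x=\gamma(s)$ and $\boldsymbol v=\dot\gamma(s)$, so that $\|\boldsymbol v\|=1$ and $\boldsymbol v\perp\boldsymbol x$. Let $Ju=(u(\boldsymbol x),\partial_{\boldsymbol v}u)^\top$, where $\partial_{\boldsymbol v}$ is the right derivative in direction $\boldsymbol v$. The network functions are Lipschitz, so $\partial_{\boldsymbol v}u$ is also the right derivative of $u\circ\gamma$. Along $\boldsymbol x+t\boldsymbol v$, the coefficients of $1$, $t$ and $t^2$ in (1) give
$$(Ju^+)(Ju^+)^\top+(Ju^-)(Ju^-)^\top=(Ju)(Ju)^\top.$$
Apply the computation (7) to $\mathbf C_l:=\mathbb E\big[(Jy_j^{(l)})(Jy_j^{(l)})^\top\big]$. A bias $b$ now contributes $Jb=(b,0)^\top$, so
$$\mathbf C_1=\mathrm{Diag}\big(q^{(1)},\sigma_1^2/p_0\big),\qquad\mathbf C_{l+1}=\frac{\sigma_{l+1}^2}{2}\mathbf C_l+\mathrm{Diag}\big(\sigma_{b,l+1}^2,0\big).$$
The two output units have independent centered parameters, which gives $\bar{\mathbf S}=2\mathbf C_L=2\,\mathrm{Diag}(q^{(L)},\mathcal E_L/p_0)$. The claim follows from $\Gamma_L=4(1+1/\pi)\mathcal E_L$. $\square$

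**Numerical comparison.** For $p_0=20$, hidden widths $128$ and $L=2,4,8,16$, formula (5) gives $\sqrt{\mathrm{Var}(Z_L)}/\Gamma_L=0.1041,\ 0.1776,\ 0.2843,\ 0.4659$. These match the exact values in [9, Table 2].

## 5 Conclusion

The mean generator energy follows from the forward variance computation applied to one-sided derivatives. Each layer contributes its weight variance, each rectifier contributes $1/2$ through (6), and the constant $1+1/\pi$ comes from (8). The hidden weights need to be Gaussian only for the variance. A natural next question is the variance for discrete weights, where ties have positive probability.

## References

[1] M. Alfarra, A. Bibi, H. Hammoud, M. Gaafar and B. Ghanem. On the decision boundaries of neural networks: A tropical geometry perspective. *IEEE TPAMI*, 45(4):5027–5037, 2023.

[2] D. Gilbarg and N. S. Trudinger. *Elliptic Partial Differential Equations of Second Order*. Springer, 2nd edition, 1983.

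[3] A. Griewank and A. Walther. *Evaluating Derivatives*. SIAM, 2nd edition, 2008.

[4] B. Hanin. Which neural net architectures give rise to exploding and vanishing gradients? *NeurIPS*, 2018. arXiv:1801.03744.

[5] B. Hanin, R. Jeong and D. Rolnick. Deep ReLU networks preserve expected length. arXiv:2102.10492, 2021.

[6] B. Hanin and M. Nica. Products of many large random matrices and gradients in deep neural networks. *Communications in Mathematical Physics*, 376:287–322, 2020. arXiv:1812.05994.

[7] B. Hanin and D. Rolnick. How to start training: The effect of initialization and architecture. *NeurIPS*, 2018. arXiv:1803.01719.

[8] K. He, X. Zhang, S. Ren and J. Sun. Delving deep into rectifiers: Surpassing human-level performance on ImageNet classification. *ICCV*, 2015. arXiv:1502.01852.

[9] J. Li. Tropical boundary complexity of deep ReLU binary classifiers. *NeurIPS*, 2026. arXiv:2612.08594.

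[10] R. Özkan and C. Hirsch. Affine geometry of Gaussian ReLU networks via conditional Kac–Rice formulas. arXiv:2609.32695, 2026.

[11] B. Poole, S. Lahiri, M. Raghu, J. Sohl-Dickstein and S. Ganguli. Exponential expressivity in deep neural networks through transient chaos. *NeurIPS*, 2016.

[12] S. Scholtes. *Introduction to Piecewise Differentiable Equations*. Springer, 2012.

[13] L. Zhang, G. Naitzat and L.-H. Lim. Tropical geometry of deep neural networks. *ICML*, 2018.

## A A nonzero input lies in a cell

The definition of $\Gamma_L$ in [9] presupposes that the input lies in a cell almost surely. The next lemma confirms this. It is used for Theorem 3.2, but not in deriving (4) from (3).

**Lemma A.1.** *Under (2), fix $\boldsymbol x\ne\mathbf 0$. Almost surely, each pre-activation has constant sign ($+$, $-$ or $0$) on a neighborhood of $\boldsymbol x$.*

*Proof.* Use induction on $l$ and condition on the layers below $l$. If $\boldsymbol h^{(l-1)}(\boldsymbol x)\ne\mathbf 0$, as is the case for $l=1$, then $y_j^{(l)}(\boldsymbol x)$ is Gaussian with positive variance. It is almost surely nonzero, and continuity gives the claim. Otherwise every pre-activation of layer $l-1$ is nonpositive at $\boldsymbol x$, and by induction it is nonpositive near $\boldsymbol x$. There $y_j^{(l)}$ equals the constant $b_j^{(l)}$. $\square$

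## B Agreement with the variance recursion of [9]

Part (a) of [9, Theorem 3.3] says that the variance depends on neither the input nor the bias variances, which is visible in (5). At $L=2$, formula (5) reads
$$\mathrm{Var}(Z_2)=\frac{\Gamma_2^2}{p_1}\Big[\kappa\Big(1+\frac2{p_0}\Big)-1\Big],$$
which is part (b).

Part (c) expresses $\mathbb E[Z_L^2]$ as
$$4m(m-1)\Lambda_{\rm off}+2m(\Lambda_=+\Lambda_\times),\qquad\Lambda:=p_0^2P+2p_0Q,\tag{10}$$
for three pairs $(P,Q)$. With $d=(1+1/\pi)\sigma_{L-1}^2\sigma_L^2/(p_{L-2}\,m)$, their initial values satisfy
$$(P_{\rm off},Q_{\rm off})=(d^2,0),\qquad P_=+P_\times=Q_=+Q_\times=2\kappa d^2.$$
For $l=L-2,\dots,1$, with $n=p_l$ and $\varsigma=\sigma_l^2/p_{l-1}$, each pair is updated by
$$P'=\varsigma^2\Big(\frac{n^2+n}4P+nQ\Big),\qquad Q'=\varsigma^2\Big(\frac n2P+\frac{n^2+3n}4Q\Big).$$

For $\theta\in\{2,-1\}$, this update multiplies $P+\theta Q$ by $(n\varsigma/2)^2\big(1+(1+2\theta)/n\big)$. Moreover,
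$$\Lambda=\frac{p_0^2}{3}\Big[\Big(1+\frac2{p_0}\Big)(P+2Q)+2\Big(1-\frac1{p_0}\Big)(P-Q)\Big],\qquad p_0\,d\prod_{l=1}^{L-2}\frac{p_l\sigma_l^2}{2p_{l-1}}=\frac{\Gamma_L}{2m}.$$
After all updates, therefore,
$$\Lambda_{\rm off}=\frac{\Gamma_L^2}{4m^2}\cdot\frac{M_2+2M_{-1}}3,\qquad\Lambda_=+\Lambda_\times=\frac{\Gamma_L^2}{4m^2}\cdot2\kappa M_2.$$
So (10) equals $\Gamma_L^2$ times the right side of (5). By Theorem 3.2 this is $\mathbb E[Z_L^2]$, which proves part (c).
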